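\documentclass[aps,prx,reprint,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\u{\mathbf u}\def\v{\mathbf v}\def\W{\mathbf W}\def\X{\mathbf X}
\def\A{\mathbf A}\def\M{\mathbf M}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cC{\mathcal C}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A universal scaling law for learning power-law memory in linear recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear recurrent network can hold a memory that fades as a power law only by maintaining a hierarchy of slow modes. We determine how fast gradient flow builds this hierarchy when all weights are trained from a symmetric random initialization. For a dense family of positive mixtures of exponentials with tails $t^{-\alpha}$, for any $\alpha>1/2$, we prove that the loss at training time $s$ is at most $1/s$ up to logarithms, and that no larger exponent is possible. The exponent depends neither on $\alpha$ nor on the scale of the initial weights. The law holds in a network of $N$ neurons up to times $\exp(N^{c})$. In the lazy regime, by contrast, the loss is at least of order $(\log s)^{1-2\alpha}$. Feature learning thus shortens the learning time from exponential to nearly linear in the inverse error. It does so by drawing a polylogarithmic number of outlier eigenvalues out of the random bulk, and the proof controls their interaction with the bulk throughout training.
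\end{abstract}

\maketitle

\section{Introduction}

Many memory systems have no characteristic timescale. Power-law kernels have been used, for instance, to describe the oculomotor integrator and adaptation in cortical neurons~\cite{anastasio,lundstrom}. To reproduce such a kernel, a linear recurrent neural network (RNN) needs modes spread over many decades of time. A randomly initialized network with a margin of stability has none of the slow ones, so learning must create them.

Bordelon, Cotler, Pehlevan, and Zavatone-Veth~\cite{bcpz} described how one slow mode is created. From small weights, a single outlier eigenvalue leaves the random bulk and follows a two-dimensional flow. In the lazy regime, a timescale can be fit with finite parameter motion only if the bulk already contains it. For targets with three timescales their simulations showed intricate outlier trajectories, and they left open both this case and the interaction of outliers with the bulk. Other work suggests that the general picture is unfavorable, since long memory can cause exponentially long plateaus~\cite{li}.

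For feedforward networks, the corresponding question is whether feature learning changes the exponent with which the loss decays. A solvable model predicts that it does when the target lies outside the function space of the initial kernel~\cite{bap}. Power-law memory is an extreme case of such a target, because its lazy exponent is zero.

Here we prove that the rich exponent is one. We use the network, loss, and gradient flow of Ref.~\cite{bcpz}, but start from symmetric rather than i.i.d.\ random weights. The initial scale need not be small, the width is finite, and the target has a continuum of timescales. We do not follow individual outliers. We show instead that any remaining error amplifies the modes of the bulk at a rate proportional to the loss, and that the bulk can absorb only a limited amount of amplification.

\section{Setup}

The network obeys $(\partial_t+1)\mathbf h=N^{-1/2}\W\mathbf h+\u\,\xi(t)$ and has output $\v^\top\mathbf h/(\gamma N)$. For white noise input $\xi$, its filter and population loss are
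\begin{equation}
f(t)=\frac{1}{\gamma N}\v^\top e^{-(\mathbf I-\W/\sqrt N)t}\u,\qquad L=\int_0^\infty[f_\star(t)-f(t)]^2\,dt .
\end{equation}
All entries of $\theta=(\W,\u,\v)$ follow $\dot\theta=-\frac12\gamma^2N\,\nabla L$, where a dot is a derivative in training time $s$. We initialize with
\begin{equation}\label{eq:init}
\W=\frac{\sigma}{2\sqrt2}(\mathbf G+\mathbf G^\top),\qquad \u=\v\sim\mathcal N(0,\sigma^2\mathbf I),\qquad 0<\sigma<1,
\end{equation}
where $\mathbf G$ has i.i.d.\ standard Gaussian entries and is independent of $\u$. The spectrum of $\W/\sqrt N$ then fills $[-\sigma,\sigma]$ at large $N$. No constraint is imposed during training. The loss is invariant under $(\W,\u,\v)\mapsto(\W^\top,\v,\u)$, so the flow itself preserves $\W=\W^\top$ and $\u=\v$ (compare Ref.~\cite{cohen}).

From now on we replace $\u$ by $\u/\sqrt N$ and $(f,f_\star)$ by $(\gamma f,\gamma f_\star)$, which removes $\gamma$ from the equations. Let $\X=\mathbf I-\W/\sqrt N$. Its eigenvalues $x_i$ are the decay rates of the network. Writing $u_i$ for the components of $\u$ in an eigenbasis, we have
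\begin{equation}
f(t)=\int e^{-xt}\,d\mu(x),\qquad \mu=\sum_iu_i^2\,\delta_{x_i}.
\end{equation}
Let $r=f_\star-f$ be the residual and $g(z)=\int_0^\infty r(t)e^{-zt}dt$ its Laplace transform. We denote divided differences by square brackets, so that $g[x,y]=(g(x)-g(y))/(x-y)$ and $g[x,x]=g'(x)$. In the instantaneous eigenbasis, gradient flow is
\begin{equation}\label{eq:flow}
\dot\u=g(\X)\u,\qquad \dot X_{ij}=g[x_i,x_j]\,u_iu_j .
\end{equation}
For $N=1$ and an exponential target this is, up to the unit of time, the reduced system of Ref.~\cite{bcpz}. For any $N$ and any $\phi$ analytic near the spectrum, differentiating $\u^\top\phi(\X)\u$ gives
\begin{equation}\label{eq:weak}
\frac{d}{ds}\int\phi\,d\mu=2\int\phi g\,d\mu+\iint\phi[x,y]\,g[x,y]\,d\mu(x)\,d\mu(y).
\end{equation}
The loss decreases as $\dot L=-2D^2$, where $D^2=2|\dot\u|^2+\|\dot\X\|_F^2$ is the squared speed of the weights. The path length $\ell(s)=\int_0^sD$ therefore satisfies, by Cauchy--Schwarz and an integration by parts,
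\begin{equation}\label{eq:length}
\ell(s)^2\le\log(1+s)\int_0^s(1+s')D^2\,ds'\le\tfrac12\log(1+s)\Big(L(0)+\int_0^sL\Big).
\end{equation}

We call $f_\star(t)=\int e^{-xt}d\mu_\star(x)$ a \emph{power-law target} if
\begin{equation}\label{eq:target}
d\mu_\star=x^{\alpha-1}e^{-t_0x+V(x)}\,dx,\qquad \alpha>\tfrac12,\quad t_0>0,
\end{equation}
where $V$ is holomorphic in $\Re z>0$, real on $(0,\infty)$, and $|V'(z)|\le C/|1+z|$. Then $f_\star(t)\asymp(1+t)^{-\alpha}$, and $\alpha>1/2$ is exactly the condition for finite loss. Constant $V$ gives $f_\star\propto(t_0+t)^{-\alpha}$ with any positive amplitude. Since $V$ can be any real polynomial in $1/(1+z)$, the measures \eqref{eq:target} are weakly dense among finite positive measures, for each fixed $\alpha$.

\section{Learning a power law}

Randomness enters only through one property of the initial condition. Define $m(z)=\u^\top(\X-z)^{-1}\u$, and fix an interval $I=[p_-,p_+]\subset(0,\infty)$ and a number $0<\kappa<1$. A symmetric initialization has a \emph{bulk at resolution $\varepsilon$} if, at $s=0$,
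\begin{equation}\label{eq:bulk}
\X\succeq\kappa\mathbf I,\quad|\u|^2\le\kappa^{-1},\quad \Im m(p+i\eta)\ge\kappa,\quad|m(p+i\eta)|\le\kappa^{-1}\qquad(p\in I,\ \varepsilon\le\eta\le1).
\end{equation}
Let $k(s)$ be the number of slow outliers, meaning eigenvalues of $\X$ below $\kappa/2$. Throughout, $c$, $C$, and $s_0$ are positive constants that depend only on $f_\star$, $I$, and $\kappa$. In particular they do not depend on $N$ or $\varepsilon$.

\begin{theorem}\label{thm:main}
Let $f_\star$ be a power-law target, and assume \eqref{eq:bulk}. Gradient flow exists, and the network is stable, for all $s\ge0$. For $s_0\le s\le\exp(\varepsilon^{-1/75})$,
\begin{equation}\label{eq:main}
L(s)\le C\,\frac{\log^{15}s}{s},\qquad c\log s\le\int_0^sL\le C\log^{15}s,\qquad c\log^2s\le k(s)\le C\log^{16}s .
\end{equation}
At all times, $L(s)\ge c\,e^{-C\sqrt N}$.
\end{theorem}

The lower bound on $\int_0^sL$ shows that the exponent one is optimal: on average over logarithmic time, $sL(s)$ is bounded away from zero.

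\begin{corollary}
Fix $\gamma>0$, $0<\sigma<1$, and a power-law target. With probability tending to one as $N\to\infty$, the initialization \eqref{eq:init} satisfies \eqref{eq:main} for all $s_0\le s\le\exp(N^{1/150})$.
\end{corollary}

\begin{proof}
In probability, $|\u|^2\to\sigma^2$ and $\|\W/\sqrt N\|\to\sigma$. Take $I=[1-\sigma/2,1+\sigma/2]$. By the isotropic local semicircle law~\cite{ky}, the difference between $m(z)/|\u|^2$ and the Stieltjes transform of the semicircle law on $[1-\sigma,1+\sigma]$ tends to zero in probability, uniformly over $\Re z\in I$ and $N^{-1/2}\le\Im z\le1$. This gives \eqref{eq:bulk} with $\varepsilon=N^{-1/2}$ and some $\kappa=\kappa(\sigma)$.
\end{proof}

Thus loss $\epsilon$ is reached in time $O(\epsilon^{-1}\log^{15}(1/\epsilon))$ by a network whose width is polylogarithmic in $1/\epsilon$. The last bound of the theorem shows that the law must end by a time of order $\exp(C\sqrt N)$.

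\subsection{Recruiting modes from the bulk: rich learning}

We prove global existence in Appendix~\ref{app:prelim}. To obtain the rate, we introduce
\begin{equation}\label{eq:h}
h(p)=g(p)+\int\Big(g[p,x,x]+\frac{g'(x)}{p}\Big)d\mu(x).
\end{equation}
Up to a total derivative in $s$, this is the logarithmic growth rate of the amplitude of a nearly silent mode with decay rate $p$. We also set
\begin{equation}
\cH=\int_Ih\,dp,\qquad\cG=\int_I|g|\,dp,\qquad\cE=\int\big(|g|+\min(x,1)|g'|\big)\,d\mu .
\end{equation}
These measure the amplification of the bulk, the error visible from the bulk, and the distance from a critical point. In the next three propositions $S\ge s_0$ is a time horizon and $\lambda=\log S$.

The first says that, near any critical point, error forces amplification. We prove it in Appendix~\ref{app:static}.

\begin{proposition}\label{prop:static}
At every training time, $c(L+\cG)\le\cH+C\lambda^6\cE+C/S$.
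\end{proposition}

The second says that $\cE$ is paid for by motion of the weights. It holds because the gradient has low numerical rank (Appendix~\ref{app:rank}).

\begin{proposition}\label{prop:rank}
For $s\le S$, $\int_0^s\cE\le C\lambda\,(1+\ell(s))$.
\end{proposition}

The third limits the total amplification that the bulk can absorb. It is the only step that uses the condition on $m$ in \eqref{eq:bulk} (Appendix~\ref{app:budget}).

\begin{proposition}\label{prop:budget}
Suppose that $\lambda\le\varepsilon^{-1/75}$, $s\le S$, and $\int_0^s(\cG+\cE+D)\le\lambda^{16}$. Then $\int_0^s\cH\le C\lambda\,\big(1+\int_0^s\cE\big)$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix $S\le\exp(\varepsilon^{-1/75})$, and let $s\le S$ be the largest time with $\int_0^s(\cG+\cE+D)\le\lambda^{16}$. The three propositions give
\begin{equation}
\int_0^s(L+\cG)\le C\lambda^7(1+\ell(s)).
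\end{equation}
By \eqref{eq:length}, $\ell(s)^2\le C\lambda(1+\int_0^sL)$. Hence $\ell(s)\le C\lambda^8$, $\int_0^s(L+\cG)\le C\lambda^{15}$, and $\int_0^s\cE\le C\lambda^9$. For $s_0$ large the sum of these bounds is less than $\lambda^{16}$, so $s=S$. As $L$ is decreasing, $SL(S)\le\int_0^SL\le C\lambda^{15}$.

Finally, each of the $k(S)$ orthonormal eigenvectors $\psi$ of slow outliers has $\psi^\top(\X_0-\X_S)\psi\ge\kappa/2$. Therefore
\begin{equation}\label{eq:count}
\tfrac14\kappa^2k(S)\le\|\X_S-\X_0\|_F^2\le\ell(S)^2\le C\lambda^{16}.\qedhere
\end{equation}
\end{proof}

\subsection{Why learning cannot be faster}

Small loss requires many outliers, and each of them must be moved a fixed distance. We prove the first statement in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:approx}
At every training time, $L\ge c\,e^{-C\sqrt k}$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
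Since $k\le N$, we have $L\ge ce^{-C\sqrt N}$. Comparing Proposition~\ref{prop:approx} with the upper bound on $L$ gives $k(s)\ge c\log^2s$. By \eqref{eq:count} and \eqref{eq:length}, $c\log^2s\le\ell(s)^2\le C\log s\,(1+\int_0^sL)$.
\end{proof}

The theorem also shows how quickly the longest timescale grows. If $x_{\min}<1$ is the smallest rate, then $f(t)\le Ce^{-x_{\min}t}$ for $t\ge1$. Hence $f\le f_\star/2$ beyond $T=Cx_{\min}^{-1}\log(2/x_{\min})$, and $L\ge cT^{1-2\alpha}$. In the range of \eqref{eq:main} it follows that
\begin{equation}
1/x_{\min}\ge s^{1/(2\alpha-1)}/\log^Cs .
\end{equation}

\subsection{Keeping the kernel fixed: lazy learning}

In the lazy regime~\cite{lazy}, the filter follows $\dot f(t)=\int K(t,t')r(t')\,dt'$ for a fixed positive semidefinite kernel $K$. For some $a>0$ we have $K(t,t)\le Ce^{-2at}$, both for the tangent kernel of \eqref{eq:init} and for the Bessel kernel derived in Ref.~\cite{bcpz} for i.i.d.\ weights with $\sigma<1$. The following is a simple form of the known bias of such kernels toward short memory~\cite{emami}.

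\begin{proposition}
If $K(t,t)\le Ce^{-2at}$ and $|f(t)|\le Ce^{-at}$ at $s=0$, then $L(s)\ge c_a(\log s)^{1-2\alpha}$ for large $s$.
\end{proposition}

\begin{proof}
Since $|K(t,t')|^2\le K(t,t)K(t',t')$ and $\|r\|$ decreases, $|\dot f(t)|\le C_ae^{-at}$. Thus $|f(t)|\le C_a(1+s)e^{-at}\le f_\star(t)/2$ for all $t\ge C_a\log s$. Integrate $f_\star^2/4$ over this range.
\end{proof}

A lazy network therefore needs time at least $\exp(c_a\epsilon^{-1/(2\alpha-1)})$ to reach loss $\epsilon$, however wide it is.

\section{Discussion}

For power-law memory, training the recurrent weights changes the learning curve from logarithmic to $1/s$, up to logarithms. The tail of the target affects how quickly the longest timescale grows, but it does not affect the exponent of the loss. The reason is that amplification of the bulk and motion of the weights bound one another, and the two bounds meet when each doubling of training time moves the weights by a polylogarithmic distance.

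The closest earlier work is Ref.~\cite{bcpz}, whose model we use. It belongs to a line of research that reduces RNN learning to a fixed number of modes or overlaps~\cite{schuessler,proca,ger,vastola}. Here the number of relevant modes is unbounded. Mean-field theory describes outliers together with the bulk in feedforward networks~\cite{lauditi}. Convergence guarantees for linear RNNs have been proved for projected gradient descent in a companion parameterization~\cite{hardt}, and scaling laws have been proved for recurrent teachers when the student's loss is quadratic in its parameters~\cite{chen}. We know of no earlier rate for the nonconvex flow on a target with infinitely many timescales.

Our result is consistent with the plateaus of Ref.~\cite{li}, which concern targets with a delayed bump. It shows that a slowly decaying tail does not by itself cause exponential slowdown. In the feedforward model of Ref.~\cite{bap}, feature learning raises a lazy exponent $\beta<1$ to $2\beta/(1+\beta)$, which still vanishes with $\beta$. In the recurrent network it raises the exponent from zero to one.

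Several ingredients are classical. That a spread-out initial measure destabilizes bad critical points is the idea behind mean-field convergence proofs~\cite{cb}. The double zeros of $g$ at critical points are the Meier--Luenberger conditions~\cite{ml}, and the positivity of $g$ there comes from the theory of rational approximation to Markov functions~\cite{bsw}. We also use integration by parts in the manner of Stein~\cite{stein}, the low numerical rank of divided-difference matrices~\cite{bt}, and a Riccati equation like that of the Toda lattice~\cite{moser}. Proposition~\ref{prop:approx} adapts Newman's lower bound~\cite{newman}.

The analysis has four main limitations. First, it needs symmetric initial weights, which make $\mu$ positive and close Eq.~\eqref{eq:weak}. We have not proved the law for i.i.d.\ weights, nor for oscillatory or sign-changing targets. Second, although the targets \eqref{eq:target} are dense, the constants are not uniform over them. Third, the matching lower bound is an average over training time, and we have not optimized the powers of the logarithm. Fourth, $s$ is the time of a continuous flow. Slow modes make the loss sharp, so counting discrete gradient steps is a separate problem.

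\appendix

\section{Preliminaries and stability}\label{app:prelim}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$, and a hat for the Laplace transform. This transform is an isometry onto the Hardy space $H^2$ of the right half-plane~\cite{garnett}. Put $\nu=\mu_\star-\mu$. By Fubini's theorem,
\begin{equation}\label{eq:pair}
\int\hat\psi\,d\nu=\langle\psi,r\rangle\qquad(\psi\in L^2).
\end{equation}

Since $L$ decreases, $\|f\|\le C$ along the flow. We call a finitely supported positive measure on $(0,\infty)$ \emph{admissible} if it obeys this bound. From $\|f\|^2=\iint(x+y)^{-1}d\mu\,d\mu$ and Cauchy--Schwarz, admissible measures satisfy
\begin{equation}\label{eq:apriori}
\mu(0,x]\le C\sqrt x,\qquad|g^{(n)}(z)|\le C_n(\Re z)^{-n-1/2}.
\end{equation}
Consequently, any sequence of admissible measures has a subsequence converging vaguely on $(0,\infty)$. Along it, $f$ converges pointwise and weakly in $L^2$ to the filter of the limit measure, and $g$ converges locally uniformly. We refer to this as \emph{compactness}.

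Set $\chi(x)=\alpha-t_0x+xV'(x)$. Integration by parts in \eqref{eq:target} gives
\begin{equation}\label{eq:stein}
\int(x\phi'+\chi\phi)\,d\mu_\star=0\qquad\text{if }\sup_x\sqrt x\,(|\phi|+x|\phi'|)<\infty .
\end{equation}

We use the following standard facts about polynomials~\cite{dl}. Let $E_\tau$ be the Bernstein ellipse of $I$ with parameter $e^\tau$, for $0<\tau<1$. It lies within distance $C\tau$ of $I$ and contains the $c\tau^2$-neighborhood of $I$. A polynomial $P$ of degree $n$ satisfies
\begin{equation}
\sup_I|P'|\le Cn^2\sup_I|P|,\qquad\sup_I|P|\le Cn^2\int_I|P|,\qquad\sup_{E_\tau}|P|\le e^{n\tau}\sup_I|P| .
\end{equation}
If $\phi$ is holomorphic in $E_\tau$, its degree-$n$ Chebyshev truncation has error at most $C\tau^{-1}e^{-n\tau/2}\sup_{E_\tau}|\phi|$ on $E_{\tau/2}$.

By \eqref{eq:apriori}, a polynomial of degree $C\lambda$ approximates $g$ to within $S^{-2}$ on a fixed complex neighborhood of $I$. Applying the three inequalities to it gives
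\begin{equation}\label{eq:markov}
|g(z)|+|g'(z)|+|g''(z)|\le C\lambda^6\cG+C/S\qquad\text{if }\operatorname{dist}(z,I)\le3\lambda^{-2}.
\end{equation}

An infinite-horizon loss does not automatically prevent a gradient flow from losing stability in finite time~\cite{liu}, so the next lemma is needed.

\begin{lemma}
The flow \eqref{eq:flow} exists, with $\X\succ0$, for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $F_\star(x)=\int(x+y)^{-1}d\mu_\star(y)$. Applying \eqref{eq:stein} to $y\mapsto1/(x+y)$ gives $-xF_\star'(x)=\int(1-\chi(y))(x+y)^{-1}d\mu_\star(y)$. Since $1-\chi(0^+)=1-\alpha<1/2$, there is $\vartheta\in(0,1/2)$ with
\begin{equation}\label{eq:theta}
-xF_\star'(x)\le\vartheta F_\star(x)+C .
\end{equation}

Suppose the maximal existence time $s_*$ is finite. The path length is then finite, so $(\X,\u)$ has a limit at $s_*$, and the limit of $\X$ must be singular. Near $s_*$, the spectrum splits into a cluster $\cC$ tending to zero and a remainder bounded away from zero. Put $M=\mu(\cC)$ and $Y=\sum_{x_i\in\cC}x_i^2>0$. Both tend to zero, by \eqref{eq:apriori}. Define the nonnegative quantities
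\[
a=\int_\cC F_\star\,d\mu,\qquad b=\iint_{\cC\times\cC}\frac{d\mu\,d\mu}{x+y}=2\iint_{\cC\times\cC}\frac{x\,d\mu\,d\mu}{(x+y)^2}.
\]
In the rest of this proof, constants may depend on the trajectory. By \eqref{eq:theta},
\[
\dot Y=2\int_\cC xg'\,d\mu\ge b-2\vartheta a-CM .
\]
Apply \eqref{eq:weak} with $\phi=1$ near $\cC$ and $\phi=0$ near the remainder. This gives $\dot M=2\int_\cC\Theta g\,d\mu+O(M)$, where $\Theta(x)=1+\int_{y\notin\cC}(x-y)^{-2}d\mu(y)$. As $s\to s_*$, $\Theta$ converges uniformly on $\cC$ to a constant $\Theta_*\ge1$. Hence
\[
\dot M/(2\Theta_*)\ge(1-o(1))a-(1+o(1))b-CM .
\]
Choose $\zeta\in(2\vartheta,1)$ and set $Z=Y+\zeta M/(2\Theta_*)$. Near $s_*$ we obtain $\dot Z\ge-CZ$. This is impossible, because $Z>0$ and $Z\to0$.
\end{proof}

\section{Error forces amplification}\label{app:static}

We prove Proposition~\ref{prop:static} for every admissible $\mu$. The key estimate comes from \eqref{eq:stein}.

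\begin{lemma}\label{lem:stein}
For every $p\in I$,
\[
cL\le h(p)+C\Big(\cG+\cE+|g(p)|+\int|g[p,x]|\,d\mu(x)\Big).
\]
\end{lemma}

\begin{proof}
Let $w(t)=\int_0^\infty r(t+t')e^{-pt'}dt'$. Then
\[
r=pw-w',\qquad w(0)=g(p),\qquad\hat w(x)=-g[p,x],\qquad \widehat{w'}=x\hat w-g(p)=p\hat w-g .
\]
Also $w=O(t^{-\alpha})$ and $w'=O(t^{-\alpha-1})$, so the quantity
\[
\mathcal Q=p(\alpha-\tfrac12)\|w\|^2+\int_0^\infty(t_0+t)\,w'^2\,dt
\]
is finite. Since $r=pw-w'$, it satisfies $\mathcal Q\ge cL$. We integrate the function
\[
T(x)=x\hat w'(x)+\chi(x)\hat w(x)+t_0g(p),
\]
in which $\hat w'$ means $d\hat w/dx$, against $\nu$ in two ways.

First, $T$ is the Laplace transform of $(\alpha-1)w-(t_0+t)w'+\psi$, where $\hat\psi=xV'\hat w\in H^2$. By \eqref{eq:pair} and integration by parts,
\begin{equation}\label{eq:Q}
\int T\,d\nu=\mathcal Q+\tfrac12(\alpha-1+pt_0)\,g(p)^2+\langle\psi,r\rangle .
\end{equation}
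The bound on $V'$ gives $\|\psi\|\le C(\|e^{-t}*w'\|+|g(p)|)$. We claim that for each $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:ehrling}
\|e^{-t}*w'\|\le\epsilon\sqrt{\mathcal Q}+C_\epsilon\cG
\end{equation}
for all $p\in I$ and all $r\in L^2$ with $\mathcal Q<\infty$. Otherwise, by homogeneity, there are $r_n$ and $p_n\to p$ with $\mathcal Q_n=1$, $\cG_n\to0$, and $\|e^{-t}*w_n'\|\ge\epsilon$. The $r_n$ are bounded, and any weak limit has Laplace transform vanishing on $I$. So $r_n$, and hence $w_n'$, tend weakly to zero. The part of $w_n'$ on $t>t_1$ has norm at most $t_1^{-1/2}$, and convolution with $e^{-t}$ is compact from $L^2(0,t_1)$ to $L^2(0,\infty)$. Thus $\|e^{-t}*w_n'\|\to0$, a contradiction.

Using \eqref{eq:ehrling} and $\|r\|\le C\sqrt{\mathcal Q}$, we get $|\langle\psi,r\rangle|\le\mathcal Q/2+C(\cG^2+g(p)^2)$. Since $\cG$ and $g(p)$ are bounded, \eqref{eq:Q} yields
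\[
\int T\,d\nu\ge cL-C(\cG+|g(p)|).
\]

Second, \eqref{eq:stein} gives $\int T\,d\mu_\star=t_0f_\star(0)g(p)$. From $-x\hat w'(x)=x\,g[p,x,x]=p\,g[p,x,x]+g'(x)-g[p,x]$ we find
\[
-T(x)=p\,g[p,x,x]+g'(x)-(1-\alpha+pt_0-xV'(x))\,g[p,x]-t_0g(x).
\]
As $xV'$ is bounded, $\int T\,d\nu\le p\,h(p)+C(|g(p)|+\cE+\int|g[p,x]|\,d\mu)$. Comparing the two estimates proves the lemma.
\end{proof}

\subsection{Separating near and far modes}

Fix $0<d\le p_-/2$, and let $\Omega$ be the supremum of $|g'|+|g''|$ over real points within distance $d$ of $I$. Define
\begin{align*}
\Lambda(p)&=1+\int_{|x-p|>d}\frac{d\mu}{(x-p)^2},\\
R(p)&=\cE+\int_{|x-p|>d}\frac{|g|+\min(x,1)|g'|}{(x-p)^2}\,d\mu+\Omega\,\mu[p-d,p+d].
\end{align*}
For $|x-p|>d$ we use the identity
\[
g[p,x,x]+\frac{g'(x)}{p}=\frac{g(p)-g(x)}{(x-p)^2}+\frac{x\,g'(x)}{p\,(x-p)} .
\]
For $|x-p|\le d$ we bound divided differences by $\Omega$. By \eqref{eq:apriori} and Cauchy--Schwarz, $\int_{|x-p|>d}|x-p|^{-1}d\mu\le C\sqrt{\Lambda(p)}$. With constants independent of $d$, it follows that for $p\in I$
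\begin{equation}\label{eq:split}
|h-g\Lambda|\le CR,\qquad\int|g[p,x]|\,d\mu\le C|g(p)|\sqrt{\Lambda(p)}+CR(p),\qquad\int_IR\le C\cE/d+Cd\,\Omega .
\end{equation}

\subsection{Close to the target}

Take $d=d_0\lambda^{-6}$, with $d_0\le\min(1,p_-/2)$ to be chosen. By \eqref{eq:markov},
\[
\int_IR\le C\cE/d+C\cG+C/S .
\]
Suppose that $\Lambda\ge\Lambda_0$ on $I$, where $\Lambda_0$ is a large constant. Lemma~\ref{lem:stein} and \eqref{eq:split} then give, at every point of $I$,
\[
cL\le g\Lambda+\tfrac12|g|\Lambda+C(\cG+R).
\]
Where $g<0$, this implies $cL+\frac12|g|\Lambda\le C(\cG+R)$. For either sign of $g$ we therefore have $cL+|g|\Lambda\le3g\Lambda+C(\cG+R)$. Integrating over $I$ gives
\[
cL+\Lambda_0\cG\le3\cH+C_1\cG+C\cE/d+C/S,
\]
where $C_1$ does not depend on $\Lambda_0$ or $d_0$. Fix $\Lambda_0\ge2C_1$. The last inequality is then the one claimed in Proposition~\ref{prop:static}.

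To secure the assumption on $\Lambda$, choose $d_0$ so that $\int_{|x-p|>d_0}(x-p)^{-2}d\mu_\star>\Lambda_0$ for all $p\in I$. This is possible because $\mu_\star$ has a positive continuous density. If $\cG\to0$ along a sequence of admissible measures, then every limit point has $g\equiv0$ and so equals $\mu_\star$. By compactness and lower semicontinuity, there is $\epsilon_1>0$ such that $\cG\le\epsilon_1$ implies $\Lambda\ge\Lambda_0$ on $I$ for all $d\le d_0$. This settles the case $\cG\le\epsilon_1$.

\subsection{Far from the target}

Suppose $\cG\ge\epsilon_1$. Since $L+\cG\le C$, it suffices to show that $\cH+C\cE\ge\epsilon_1/2$ for some $C$. If not, there are admissible $\mu_n$ with $\cG_n\ge\epsilon_1$ and $\cH_n+n\cE_n<\epsilon_1/2$. Equation~\eqref{eq:split} with a fixed $d$ gives $\cH\ge-C-C\cE$, so $\cE_n\to0$. By compactness we pass to a limit $\mu$. It has $\int_I|g|\ge\epsilon_1$, and $g=g'=0$ on the support of $\mu$.

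We show that $g\ge0$ on $(0,\infty)$. Since $g$ is a nonzero element of $H^2$, the support of $\mu$ is a discrete set $\{y_j\}$ satisfying the Blaschke condition. Hence~\cite{garnett}
\[
g=Bg_1,\qquad g_1\in H^2,\qquad B(z)=\prod_j\Big(\frac{z-y_j}{z+y_j}\Big)^2 .
\]
Multiplication by $B$ is an isometry of $H^2$, and $1/(z+p)$ is the reproducing kernel at $p>0$. So \eqref{eq:pair} gives
\[
g_1(p)=\int\frac{B(x)}{x+p}\,d\nu(x)=\int\frac{B(x)}{x+p}\,d\mu_\star(x)\ge0 ,
\]
because $B$ vanishes on the support of $\mu$ and is nonnegative on $(0,\infty)$. Thus $g\ge0$.

For each fixed $d$, we have $1\le\Lambda_n\le Cd^{-2}$ and $\Omega_n\le C$, and $g_n\to g\ge0$ uniformly on $I$. Equation~\eqref{eq:split} gives $\liminf\cH_n\ge\epsilon_1-Cd$. For small $d$ this contradicts $\cH_n<\epsilon_1/2$, and Proposition~\ref{prop:static} follows. \qed

\section{The gradient has low numerical rank}\label{app:rank}

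We bound the two terms of $\cE$ separately. If $g(x)>0$, then
\[
\frac{\mu(0,x]}{2x}\le\int\frac{d\mu(y)}{x+y}<\int\frac{d\mu_\star(y)}{x+y}\le\frac{f_\star(0)}{x}.
\]
Hence $\mu\{g>0\}\le2f_\star(0)$, and Cauchy--Schwarz gives $\int g_+\,d\mu\le C|\dot\u|\le CD$. Since $\int|g|\,d\mu=2\int g_+\,d\mu-\frac12\frac{d}{ds}|\u|^2$, we obtain
\begin{equation}\label{eq:E0}
\int_0^s\!\int|g|\,d\mu\,ds'\le C(1+\ell(s)).
\end{equation}

For the second term let $I_j=[2^j,2^{j+1})$, $j\in\mathbb Z$. Let $a_j$ be the Frobenius norm of the diagonal block of $\dot\X$ belonging to eigenvalues in $I_j$, so that $\sum_ja_j^2\le D^2$. Let $P$ be the degree-$n$ Taylor polynomial of $g$ at the midpoint of $I_j$. On the disk of radius $2^j$ about that point, $|g|\le C2^{-j/2}$. Therefore $|g'-P'|\le C2^{-3j/2}n2^{-n}$ on $I_j$, and the same bound holds for $|g[x,y]-P[x,y]|$ on $I_j\times I_j$.

The matrix with entries $P[x_i,x_l]u_iu_l$ has rank at most $n$. The sum of the absolute values of its diagonal entries is thus at most $\sqrt n$ times its Frobenius norm. Using $\mu(I_j)\le C2^{j/2}$, we get
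\[
\int_{I_j}|g'|\,d\mu\le\sqrt n\,a_j+C2^{-j}(3/5)^n .
\]
For $j\le2\lambda$, take $n=\lceil2\lambda\rceil+|j|$, and note that $(3/5)^{2\lambda}\le1/S$. For $j>2\lambda$, use the direct bound $\int_{I_j}|g'|\,d\mu\le C2^{-j}$ from \eqref{eq:apriori}. Summing with weights $\min(1,2^{j+1})$ and applying Cauchy--Schwarz yields
\[
\int\min(x,1)|g'|\,d\mu\le C\lambda D+C/S .
\]
Integrating this in time and adding \eqref{eq:E0} proves Proposition~\ref{prop:rank}. \qed

\section{The bulk absorbs limited amplification}\label{app:budget}

\subsection{A transfer matrix for training}

Take $\phi(x)=1/(x-z)$ in \eqref{eq:weak}, so that
\begin{equation}\label{eq:mdot}
\dot m=2\int\frac{g(x)}{x-z}\,d\mu-\iint\frac{g[x,y]}{(x-z)(y-z)}\,d\mu\,d\mu .
\end{equation}
Substitute $g(x)=g(z)+(x-z)g[z,x]$ and
\[
g[x,y]=g'(z)+(x-z)g[z,z,x]+(y-z)g[z,z,y]+(x-z)(y-z)g[z,z,x,y].
\]
This gives the Riccati equation $\dot m=-g'(z)m^2+2b_1m+b_0$, with
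\[
b_1=g(z)-\int g[z,z,x]\,d\mu,\qquad b_0=2\int g[z,x]\,d\mu-\iint g[z,z,x,y]\,d\mu\,d\mu .
\]
Next let $\Delta(z)=\det(\X-z)\,e^{\operatorname{tr}\X/z}$. By \eqref{eq:flow},
\begin{equation}\label{eq:Delta}
\frac{\dot\Delta}{\Delta}=\int\frac{x\,g'(x)}{z(x-z)}\,d\mu=g'(z)m+b_2,\qquad b_2=\int\Big(g[z,z,x]+g[z,x,x]+\frac{g'(x)}{z}\Big)d\mu .
\end{equation}
Thus $\Delta\cdot(m,1)^\top$ solves a linear differential equation in $s$, with generator
\[
\A(z)=\begin{pmatrix}2b_1+b_2&b_0\\ g'(z)&b_2\end{pmatrix},\qquad\operatorname{tr}\A(z)=2h(z).
\]
The matrix $\A$ is holomorphic in $\Re z>0$ and real on the real axis. So is the solution $\M_s(z)$ of $\dot\M=\A\M$ with $\M_0=\mathbf I$. Writing training time as a subscript, we have for nonreal $z$
\begin{equation}\label{eq:transfer}
\M_s\binom{m_0}{1}=\frac{\Delta_s}{\Delta_0}\binom{m_s}{1},\qquad\det\M_s=e^{2H},\qquad H(z)=\int_0^sh(z)\,ds' .
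\end{equation}
We must bound $\int_IH=\int_0^s\cH$.

\subsection{A crude bound}

Put $\tau=\lambda^{-2}$, and consider the rectangle $p_--2\tau\le\Re z\le p_++2\tau$, $|\Im z|\le2\tau$. For nonreal $z$ in it and $x>0$, we have $|x-z|\ge c|\Im z|(1+x)$. Also $\int(1+x)^{-1}d\mu\le C$ by \eqref{eq:apriori}. Let $\Xi=\lambda^6\cG+1/S+\cE+D$. Using \eqref{eq:markov} and expanding the divided differences, we find
\[
|m|\le C|\Im z|^{-1},\qquad|b_2|\le C\Xi|\Im z|^{-1},\qquad|b_1|+|\dot m|\le C\Xi|\Im z|^{-2}.
\]
Here $b_2$ is estimated from the first equation in \eqref{eq:Delta}, and $\dot m$ from \eqref{eq:mdot}. The Riccati equation then bounds $b_0$, so that $\|\A(z)\|\le C\Xi|\Im z|^{-3}$.

Apply the maximum principle on the rectangle to $(z-p_-+2\tau)^3(z-p_+-2\tau)^3\A(z)$. On the $\tau$-neighborhood $U$ of $I$, it gives $\|\A\|\le C\tau^{-6}\Xi$. The hypothesis of Proposition~\ref{prop:budget} implies $\int_0^s\Xi\le C\lambda^{22}$. For $s_0$ large we conclude that
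\begin{equation}\label{eq:crude}
\log\|\M_s\|\le\lambda^{35},\qquad|H|\le\lambda^{35}\qquad\text{on }U .
\end{equation}

\subsection{The bulk prevents cancellation}

Just above $I$, the entries of $\M_s$ are mostly close to real, while $m_0$ is not. The vector $(m_0,1)^\top$ therefore detects the full norm of $\M_s$, as we now show.

Set $\eta=\lambda^{-75}\ge\varepsilon$ and $z=p+i\eta$ with $p\in I$. The set $U$ contains $E_{c\tau}$, and $z\in E_{c\tau/2}$. By \eqref{eq:crude}, Chebyshev truncation gives a matrix $\mathbf P$ of real polynomials of degree at most $n=\lceil\lambda^{38}\rceil$ with $\|\mathbf P(z)-\M_s(z)\|\le1$.

Let $P$ be a nonzero entry, with zeros $\zeta_j$. For all but finitely many $p$, the number $P(p)$ is real and nonzero, and $P(z)/P(p)=\prod_j(1+i\eta/(p-\zeta_j))$. Since $|\arg(1+\omega)|\le\pi\min(1,|\omega|)$,
\[
\int_I\operatorname{dist}\big(\arg P(p+i\eta),\pi\mathbb Z\big)\,dp\le Cn\eta\log(1/\eta).
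\]
By Markov's inequality, there is an exceptional set of $p$, of measure at most $\lambda^{-35}$, outside which every nonzero entry of $\mathbf P(z)$ has argument within $\kappa^2/4$ of $\pi\mathbb Z$.

By \eqref{eq:bulk}, $\arg m_0(z)$ is at distance at least $\kappa^2$ from $\pi\mathbb Z$, and $\kappa\le|m_0(z)|\le1/\kappa$. Outside the exceptional set, each row $(P_1,P_2)$ of $\mathbf P(z)$ thus satisfies $|P_1m_0+P_2|\ge c(|P_1|+|P_2|)$. Combining this with \eqref{eq:transfer} and $|m_s(z)|\le C/\eta$ gives
\[
\Re H(z)\le\log\|\M_s(z)\|\le C+\log(1/\eta)+\big|\log|\Delta_s(z)/\Delta_0(z)|\big| .
\]
By \eqref{eq:Delta}, $\int_I|\dot\Delta/\Delta|(p+i\eta)\,dp\le C\log(1/\eta)\,\cE$. By \eqref{eq:crude}, the exceptional set contributes at most $1$ to $\int_I\Re H(p+i\eta)\,dp$. Cauchy's estimate and \eqref{eq:crude} also give $|H(p+i\eta)-H(p)|\le1$. Therefore
\[
\int_0^s\cH=\int_IH(p)\,dp\le C\log(1/\eta)\Big(1+\int_0^s\cE\Big).
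\]
As $\log(1/\eta)\le C\lambda$, this proves Proposition~\ref{prop:budget}. \qed

\section{Small loss requires many outliers}\label{app:approx}

Let $x_1,\dots,x_k$ be the rates below $\kappa/2$. Fix an integer $n>2\alpha+\pi^2$, and put $T=\sqrt k+T_0$ with $T_0\ge1$ to be chosen. Define
\[
B(z)=\prod_{i=1}^k\Big(\frac{z-x_i}{z+x_i}\Big)^2,\qquad\phi(z)=\frac{B(z)}{(1+e^Tz)^n}.
\]
The $H^2$ norm of $\phi$ is at most one, so \eqref{eq:pair} gives $\sqrt L\ge\int\phi\,d\mu_\star-\int\phi\,d\mu$. Since $\phi$ vanishes at the slow outliers, \eqref{eq:apriori} gives $\int\phi\,d\mu\le Ce^{-nT}$.

For every $a>0$ we have $\int_0^\infty\log\big|\frac{x-a}{x+a}\big|\,\frac{dx}{x}=-\pi^2/2$, and the integrand is nonpositive. Jensen's inequality on $[e^{-2T},e^{-T}]$, with the measure $dx/(Tx)$, therefore gives
\[
\int\phi\,d\mu_\star\ge c\,e^{-2\alpha T}\int_{e^{-2T}}^{e^{-T}}B(x)\,\frac{dx}{x}\ge c\,e^{-2\alpha T}\,Te^{-\pi^2k/T}\ge c\,e^{-(2\alpha+\pi^2)T}.
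\]
For $T_0$ large this is at least twice the bound on $\int\phi\,d\mu$. Hence $\sqrt L\ge c\,e^{-(2\alpha+\pi^2)\sqrt k}$, which proves Proposition~\ref{prop:approx}. \qed

\end{document}
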